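# The Bottleneck Rank Does Not Bound the Infinite-Depth Cost of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In networks trained with weight decay, the preference among functions that fit the data is set by the representation cost, so it is important to know what this cost measures at large depth. For piecewise linear functions, the cost per layer is asymptotically at most the *bottleneck rank*, the least dimension through which the function factors. Recently, Ongie and Parhi asked whether this bound extends to Lipschitz functions. We show that it does not, even for functions of finite cost. First, for every $D$ and $\varepsilon>0$, we construct a $C^2$ map from a cube to $\mathbb R^D$ that has finite cost at depth four and factors through the plane, yet costs at least $D-\varepsilon$ per layer at all large depths. The trivial bound $D$ therefore cannot be improved. Second, we show that the bottleneck bound already fails at rank one, for a map on the square. Third, we prove that the limiting cost is at least the Minkowski dimension of the image, which strengthens the known lower bound by the Jacobian rank.

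## 1. Introduction

Weight decay penalizes the squared norm of the parameters of a network. In function space, this amounts to penalizing the *representation cost*, the least squared norm with which a function can be realized (Savarese et al., 2019). For deep linear networks, the cost per layer converges to the rank as the depth grows (Dai et al., 2021).

Jacot (2023a) found a nonlinear counterpart. Let $R_L(f)$ be the cost per layer of $f$ in ReLU networks of depth $L$. If $f$ is piecewise linear with finitely many pieces, then

$$
\operatorname{rank}_J(f)\le \liminf_{L\to\infty}R_L(f)\le \limsup_{L\to\infty}R_L(f)\le \operatorname{rank}_{BN}(f). \tag{1}
$$

Here $\operatorname{rank}_J$ is the largest rank of the Jacobian, and $\operatorname{rank}_{BN}$ is the least $k$ such that $f$ factors through $\mathbb R^k$. The upper bound supports the view that very deep networks find it cheap to represent functions with a low-dimensional intermediate representation.

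Most target functions, however, are only limits of finite networks. Ongie and Parhi (2026, Section 9) consider the cost extended to such limits. They prove the lower bound in (1) for Lipschitz functions and leave the upper bound as an open problem. We answer their question in the negative and determine how large the failure can be.

**Main Contributions:**

- We construct $C^2$ maps into $\mathbb R^D$ of finite cost, Jacobian rank one and bottleneck rank at most two, whose limiting cost is at least $D-\varepsilon$ (Theorem 2). Every map of finite cost has limiting cost at most $D$, so this is optimal.
- We construct a map on the square of finite cost and bottleneck rank one whose limiting cost exceeds one (Theorem 3).
- We prove a packing inequality for deep networks (Lemma 1). It bounds the limiting cost from below by the Minkowski dimension of the image, with the optimal constant (Theorem 1).

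## 2. Related Works

### 2.1. Representation Costs

The cost of shallow ReLU networks was characterized by Savarese et al. (2019) and Ongie et al. (2020). Parkinson et al. (2024) study depth separation for uniform limits of networks of bounded cost. Following (1), Jacot (2023b) examined finite-depth corrections. Analogous bounds are known for convolutional networks (Wen and Jacot, 2024) and residual networks (Boix-Adsera, 2025).

The work closest to ours is Ongie and Parhi (2026). Their lower bound is the Jacobian rank, which never exceeds the bottleneck rank, so a different argument is needed to contradict the upper bound. Jacot (2023a) also conjectured that the last inequality in (1) is an equality for piecewise linear functions. That is a separate question, and we do not treat it.

### 2.2. Techniques

Lemma 1 rests on the fact that a contraction of the input cannot increase the information passed by a Gaussian channel (Aishwarya and Li, 2025). Bounding a dimension by products of singular values is classical for attractors (Douady and Oesterlé, 1980). Lemma 2 combines three standard ideas: writing a ReLU network as a difference of convex functions (Zhang et al., 2018), controlling a vector-valued map by one convex function (Veselý and Zajíček, 1989), and touching a graph with a paraboloid. Maps of rank one with a large image go back to Kaufman (1979).

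## 3. Problem Setup

Let $\sigma$ be the coordinatewise ReLU. A network of depth $L$ and arbitrary finite widths is given by

$$
z_1(x)=W_1x+b_1,\qquad z_{\ell+1}(x)=W_{\ell+1}\sigma(z_\ell(x))+b_{\ell+1},\qquad f_\theta=z_L .
$$

We write $S(\theta)=\sum_\ell\|W_\ell\|_F^2$ and $\|\theta\|^2=S(\theta)+\sum_\ell|b_\ell|^2$, where $|\cdot|$ is the Euclidean norm. The singular values of $W$ are $s_1(W)\ge s_2(W)\ge\cdots$, padded with zeros. Logarithms are natural, and $\operatorname{clip}(t;a,b)$ is the point of $[a,b]$ nearest to $t$. The domain $\mathcal X\subset\mathbb R^d$ is a cube.

**Definition 1 (Representation Cost).** For continuous $f:\mathcal X\to\mathbb R^D$, let

$$
R_L(f)=\lim_{\eta\downarrow0}\ \inf\Big\{\|\theta\|^2/L:\ \theta\text{ has depth }L,\ \sup_{\mathcal X}|f_\theta-f|\le\eta\Big\}.
$$

We say that $f$ has *finite cost* if $R_L(f)<\infty$ for some $L$.

Our lower bounds use only $S(\theta)$, and our upper bounds pay for the biases. The results therefore hold whether or not biases are penalized. At a fixed depth, networks with bounded $S(\theta)$ are uniformly Lipschitz. Hence functions of finite cost are Lipschitz, and allowing pointwise limits does not change the definition.

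**Definition 2 (Ranks).** For Lipschitz $f$, the Jacobian rank $\operatorname{rank}_J(f)$ is the essential supremum of the rank of its Jacobian. The bottleneck rank $\operatorname{rank}_{BN}(f)$ is the least $k$ such that $f=h\circ g$ for Lipschitz maps $g:\mathcal X\to\mathbb R^k$ and $h:\mathbb R^k\to\mathbb R^D$.

The question is whether $\limsup_L R_L(f)\le\operatorname{rank}_{BN}(f)$. A counterexample for Lipschitz factors is also one for merely continuous factors. Two observations locate the difficulty.

**Remark 1.** If both $g$ and $h$ have finite cost, the argument of Jacot (2023a) applies. Shift the output of $g$ into the positive orthant, insert identity layers of width $k$, undo the shift, and apply $h$. This gives $R_L(f)\le k+O(1/L)$. Taking $h$ to be the identity shows that

$$
\limsup_{L\to\infty}R_L(f)\le D\quad\text{for every }f\text{ of finite cost}. \tag{2}
$$

**Remark 2.** By Lemma 3 in the appendix, a univariate function of finite cost has a derivative of bounded variation. So the Lipschitz function $x^2\sin(1/x)$ on $[0,1]$ has infinite cost at every depth. Such examples say nothing about functions that networks can represent. We therefore require our examples to have finite cost.

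## 4. Proposed Constructions

In this section, we define the two counterexamples. Section 4.1 explains the main idea, and Section 4.2 gives the formal definitions.

### 4.1. Motivation

Consider an oscillation of frequency $K$ and amplitude $K^{-2}$. Its slope is only $1/K$, so a Lipschitz factorization has a factor $K$ to spare. It can use this factor to arrange a very large finite set of outputs in the plane.

A network has no such slack, because its weights also bound its curvature, and the curvature of the oscillation is of order one. The network could instead forward the raw input and create the oscillation near the output. We prevent this by making each oscillation depend on many input coordinates.

### 4.2. The Two Functions

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Let $\gamma(u)=\sum_{j\in\mathbb Z}\beta(u-j)$.

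**Definition 3 (Digit Map).** Given positive integers $D,T,n$, let $p=DT$ and $d=pn+1$. Write $x\in[0,1]^d$ as $(x_0,x^1,\dots,x^p)$ with $x^i\in[0,1]^n$, and identify $i\in[p]$ with a pair $(r,t)\in[D]\times[T]$. Let

$$
\varphi(u)=\sum_{k=1}^n2^{-k}\cos u_k,\qquad u\in\mathbb R^n .
$$

For each *level* $q\in\{4,8,16,\dots\}$, put $K=q^p$ and $a_q=K^{-2}q^{-3}$. Let $y_i(x)=\varphi(Kx^i)$, and let $j_i(x)\in\{-q,\dots,q\}$ be an integer nearest to $qy_i(x)$. Define

$$
\chi_q(x)=\beta(qx_0-3)\prod_{i=1}^p\gamma(qy_i(x)),\qquad E_q(j)_r=\sum_{t=1}^T(3q)^{-t}j_{(r,t)} .
$$

The *digit map* is $f=\sum_qf_q$, where $f_q(x)=a_q\,\chi_q(x)\,E_q(j(x))\in\mathbb R^D$.

Each output coordinate is thus a number with $T$ digits in base $3q$, and each digit is read from an oscillation of $n$ inputs. The mask $\chi_q$ vanishes near every point where a digit changes. The levels have disjoint supports, since level $q$ requires $11/(4q)\le x_0\le13/(4q)$.

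Two digits differ by less than $3q$, so expansions are unique. For distinct $j,j'\in\{-q,\dots,q\}^p$ we have

$$
|E_q(j)|\le\sqrt D,\qquad |E_q(j)-E_q(j')|\ge(3q)^{-T}. \tag{3}
$$

**Definition 4 (Staircase Map).** Let $H:\mathbb R\to\mathbb R^2$ be the continuous curve with $H(0)=0$, $H'=e_1$ on $(2j,2j+1)$, and $H'=e_2$ on $(2j+1,2j+2)$, for $j\in\mathbb Z$. For a positive integer $M$, put $u=M\operatorname{clip}(x;0,1)$ and $\delta(u)=\operatorname{dist}(u,\mathbb Z)$, and let

$$
G_M(x,y)=u+\operatorname{clip}\big(M^2y;-\delta(u),\delta(u)\big),\qquad F_M=M^{-2}H\circ G_M .
$$

The *staircase map* on $[0,1]\times[-\frac12,\frac12]$ is

$$
f^{\rm st}(x,y)=\sum_{m\ge1}m^{-6}F_{2^m}\big(m(m+1)x-m,\ y\big).
$$

## 5. Theory

Section 5.1 bounds the cost in terms of the number of outputs that a network separates. Section 5.2 applies this bound from a hidden layer onward, which takes it past the bottleneck rank.

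### 5.1. Bounding the Cost by Packing

**Lemma 1.** Let $G$ be a map into $\mathbb R^D$ that is a composition of $m$ affine maps, with linear parts $W_1,\dots,W_m$, and any number of $1$-Lipschitz maps between Euclidean spaces. Suppose that $N$ points in a ball of radius $r$ have images at pairwise distance at least $\Delta>0$. Then

$$
\log N\le\frac12\sum_{i=1}^m\|W_i\|_F^2+\frac{r^2e^{-m}}{2\Delta^2}+C_D,
$$

where $C_D$ depends only on $D$.

*Proof.* See Appendix A.1. ∎

**Theorem 1.** For every continuous $f$, the quantity $\liminf_LR_L(f)$ is at least the lower Minkowski dimension of $f(\mathcal X)$.

*Proof.* Let $N_L$ be the largest size of an $e^{-L/2}$-separated subset of $f(\mathcal X)$, and choose one preimage of each of its points. Any sufficiently accurate network separates these inputs by $\Delta=e^{-L/2}/2$. Lemma 1 gives $S(\theta)\ge2\log N_L-O(1)$, with a constant independent of $L$. Divide by $L$. ∎

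For Lipschitz $f$, this dimension is at least $\operatorname{rank}_J(f)$. Indeed, if the Jacobian has rank $k$ at an interior point, then some $k$-dimensional projection of the image contains an open set, by Brouwer's theorem. Theorem 1 therefore implies the lower bound of Ongie and Parhi. It is an equality for linear maps.

### 5.2. Failure of the Bottleneck Bound

The dimension of the image is at most the bottleneck rank, so Theorem 1 cannot give a counterexample. We also need a point near which the first layers are almost affine and almost of low rank.

**Lemma 2.** Let $\ell\ge2$ and $P=\prod_{i\le\ell}\|W_i\|_F$. Every closed ball of radius $\rho$ in $\mathbb R^d$ contains a point $x^*$ at which $z_\ell$ has a Jacobian $J$ satisfying

$$
|z_\ell(x^*+v)-z_\ell(x^*)-Jv|\le\frac{2^\ell P}{\rho}|v|^2\quad\text{for all }v\in\mathbb R^d,
$$

and $s_n(J)\le Pn^{-\ell/2}$ for all $n\ge1$.

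*Proof.* See Appendix A.2. ∎

We can now state the main theorem.

**Theorem 2.** For every $D\ge1$ and $\varepsilon>0$, there are $T$ and $n$ for which the digit map $f:[0,1]^d\to\mathbb R^D$ has the following properties.

1. It is of class $C^2$, and $R_4(f)<\infty$.
2. It has $\operatorname{rank}_J(f)=1$ and $\operatorname{rank}_{BN}(f)\le2$.
3. For all large $L$, every network of depth $L$ with $\sup_{\mathcal X}|f_\theta-f|\le e^{-(D+1)L}$ satisfies $S(\theta)\ge(D-\varepsilon)L$.

In particular, $D-\varepsilon\le\liminf_LR_L(f)\le\limsup_LR_L(f)\le D$.

*Proof.* See Appendix A.3. ∎

Together with (2), this determines the best possible upper bound.

**Corollary 1.** Fix $k\ge2$ and $D\ge1$. Over all maps of finite cost from a cube of any dimension to $\mathbb R^D$ with $\operatorname{rank}_{BN}(f)\le k$, the supremum of $\liminf_LR_L(f)$ is exactly $D$.

The input dimension in Theorem 2 is at least exponential in $D$. The next result shows that the bound also fails with two inputs and at rank one.

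**Theorem 3.** The staircase map satisfies $R_3(f^{\rm st})<\infty$ and $\operatorname{rank}_{BN}(f^{\rm st})=1$, but $\liminf_LR_L(f^{\rm st})>1$.

*Proof.* See Appendix A.4. ∎

## 6. Conclusion

We have shown that the bottleneck rank does not bound the infinite-depth cost of Lipschitz functions. A $C^2$ function of finite cost can factor through the plane and still cost nearly as much as a linear map of full rank. The bound does hold when both factors have finite cost, so the regularity of the factors is essential. At rank one we obtain a strict violation, but we do not know whether the gap can be unbounded there.

## A. Proofs

### A.1. Proof of Lemma 1

For a finitely supported random vector $V$, let

$$
\mathcal I(V)=I(V;V+Z)=\operatorname{Ent}(V+Z)-\operatorname{Ent}(Z),
$$

where $Z$ is an independent standard Gaussian and $\operatorname{Ent}$ is differential entropy. This quantity is invariant under translation. We track it through the composition.

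**Contractions.** If $\psi$ is $1$-Lipschitz, then $\mathcal I(\psi(V))\le\mathcal I(V)$. This is due to Aishwarya and Li (2025); we include a short proof. Guo et al. (2005) show that for square-integrable $U$,

$$
\frac{d}{dt}I(U;\sqrt t\,U+Z)=\frac12\,\mathbb E\big|U-\mathbb E[U\mid\sqrt t\,U+Z]\big|^2 .
$$

Let $Y_t=(\sqrt{1-t}\,V+Z_1,\ \sqrt t\,\psi(V)+Z_2)$ with independent noises, and let $V'$ be a conditionally independent copy of $V$ given $Y_t$. Applying the identity to each component of $Y_t$, conditionally on the other, gives

$$
\frac d{dt}I(V;Y_t)=\frac14\,\mathbb E\big[|\psi(V)-\psi(V')|^2-|V-V'|^2\big]\le0 .
$$

The values at $t=0$ and $t=1$ are $\mathcal I(V)$ and $\mathcal I(\psi(V))$.

**Linear maps.** We claim that

$$
\mathcal I(\sqrt e\,WV)\le\mathcal I(V)+\tfrac12\|W\|_F^2. \tag{4}
$$

Let $A$ be symmetric, with the eigenvectors of $W^\top W$ and eigenvalues $\max\{1,\sqrt e\,s_k(W)\}$. Then $\sqrt e\,WA^{-1}$ is a contraction, so the left side of (4) is at most

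$$
\mathcal I(AV)=\log\det A+\operatorname{Ent}(V+A^{-1}Z)-\operatorname{Ent}(Z).
$$

Since $A\succeq I$, the law of $V+Z$ is obtained from that of $V+A^{-1}Z$ by adding independent noise. Thus $\mathcal I(AV)\le\log\det A+\mathcal I(V)$. The inequality $\log(\sqrt e\,s)\le s^2/2$ now gives (4).

**Composition.** Let $V$ be uniform on the $N$ points. Start with the scale factor $e^{-m/2}/\Delta$ and multiply it by $\sqrt e$ at each affine map. The two preceding steps give

$$
\mathcal I\big(G(V)/\Delta\big)\le\mathcal I\big(e^{-m/2}V/\Delta\big)+\tfrac12\sum_i\|W_i\|_F^2 .
$$

For any fixed $u_0$, comparison with the law of $u_0+Z$ gives $\mathcal I(U)\le\frac12\mathbb E|U-u_0|^2$. The first term on the right is therefore at most $r^2e^{-m}/(2\Delta^2)$.

Finally, $U=G(V)/\Delta$ is uniform on a $1$-separated set $\mathcal U\subset\mathbb R^D$. By Bayes' rule, its conditional entropy given $U+Z$ is

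$$
\tfrac12\mathbb E|Z|^2+\mathbb E\log\sum_{u\in\mathcal U}e^{-|U+Z-u|^2/2}\le C_D ,
$$

because a ball of radius $t$ contains at most $(2t+1)^D$ points of $\mathcal U$. Hence $\mathcal I(U)\ge\log N-C_D$. ∎

### A.2. Proof of Lemma 2

We first write the network as a difference of convex functions.

**Lemma 3.** Let $\ell\ge2$, let $P=\prod_{i\le\ell}\|W_i\|_F$, and let $w_k$ be the columns of $W_\ell$. There are convex piecewise linear functions $A_k,B_k$ such that

$$
z_\ell=b_\ell+\sum_kw_k(A_k-B_k),\qquad \sum_k|w_k|\,(\operatorname{Lip}A_k+\operatorname{Lip}B_k)\le2^\ell P .
$$

*Proof.* We write every neuron as $A-B$ and record the vector $\lambda$ of the numbers $\operatorname{Lip}A+\operatorname{Lip}B$ in each layer. For $z_1$ take $B=0$, so that $|\lambda|=\|W_1\|_F$. The identity $\sigma(A-B)=\max\{A,B\}-B$ shows that a ReLU at most doubles each entry. For an affine layer, separate the positive and negative weights. The new entries are at most $\sum_k|W_{jk}|\lambda_k$, so $|\lambda|$ grows by a factor of at most $\|W\|_F$. Apply Cauchy–Schwarz at layer $\ell$. ∎

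If $P=0$, then $z_\ell$ is constant and Lemma 2 is trivial. Otherwise, put $\Lambda=2^\ell P$ and $\Phi=\sum_k|w_k|(A_k+B_k)$. This function is convex and $\Lambda$-Lipschitz.

Let $x_c$ be the center of the ball, and let $x^*$ maximize $\Phi(x)-(\Lambda/\rho)|x-x_c|^2$ over $\mathbb R^d$. Comparison with $x_c$ gives $|x^*-x_c|\le\rho$. With $\zeta=2(\Lambda/\rho)(x^*-x_c)$, maximality gives

$$
\Phi(x^*+v)-\Phi(x^*)-\langle\zeta,v\rangle\le(\Lambda/\rho)|v|^2\quad\text{for all }v. \tag{5}
$$

Add (5) for $v$ and $-v$. It follows that every $A_k$ and $B_k$ with $w_k\ne0$ has symmetric second differences $O(|v|^2)$ at $x^*$. A convex piecewise linear function with this property is affine near $x^*$. So $z_\ell$ is affine near $x^*$, and $\zeta=\nabla\Phi(x^*)$.

The first-order Taylor remainders of these $A_k$ and $B_k$ at $x^*$ are nonnegative. Their sum with weights $|w_k|$ is the left side of (5). The triangle inequality gives the first claim.

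Every neighborhood of $x^*$ contains an open set on which the activation pattern is constant. Hence $J=W_\ell\Pi_{\ell-1}\cdots\Pi_1W_1$ for diagonal $0/1$ matrices $\Pi_i$. The product of the top $n$ singular values is submultiplicative. By the AM–GM inequality,

$$
s_n(J)^n\le\prod_{i\le\ell}\prod_{k\le n}s_k(W_i)\le\prod_{i\le\ell}\big(\|W_i\|_F^2/n\big)^{n/2},
$$

which is the second claim. ∎

### A.3. Proof of Theorem 2

We prove the three assertions in turn. The constants $C$ and $O(\cdot)$ may depend on the fixed parameters, but not on $q$, $L$ or the network.

#### A.3.1. Smoothness and Finite Cost

Say that a map on a compact set has *shallow cost* at most $c$ if it is a uniform limit of maps $U\sigma(Vx+b)$ with $\|U\|_F^2\le c$ and $\|V\|_F^2+|b|^2\le c$. Shallow cost is subadditive under sums and under concatenation of outputs. By rescaling each neuron, $\sum_ku_k\sigma(\langle v_k,x\rangle+b_k)$ has shallow cost at most $\sum_k|u_k|\,|(v_k,b_k)|$.

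For $\psi\in C^2[-1,1]$, the formula

$$
\psi(t)=\psi(-1)\sigma(1)+\psi'(-1)\sigma(t+1)+\int_{-1}^1\psi''(u)\sigma(t-u)\,du
$$

shows that the shallow cost is $O(\|\psi\|_{C^2})$. Every polynomial is a linear combination of powers of linear forms, so it has finite shallow cost on a cube.

**Lemma 4.** Suppose that $f=\sum_ma_m\Psi_{m,k}\circ\cdots\circ\Psi_{m,1}$ converges uniformly, with $a_m>0$. Suppose that $\Psi_{m,i}$ has shallow cost at most $c_{m,i}\ge1$ on its set of inputs. If

$$
\sum_m\Big(a_m\prod_{i=1}^kc_{m,i}\Big)^{2/(k+1)}<\infty,
$$

then $R_{k+1}(f)<\infty$.

*Proof.* Fix $m$ and drop it from the notation. Compose shallow approximants of the $\Psi_i$ and merge adjacent linear maps. The approximants are uniformly Lipschitz, so the compositions converge uniformly. They are networks of depth $k+1$ with no final bias. Including the biases, their layers have norms at most

$$
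N_1=\sqrt{c_1},\qquad N_i=\sqrt{c_{i-1}c_i}\quad(2\le i\le k),\qquad N_{k+1}=\sqrt{c_k}.
$$

Let $\tau=(a\prod_ic_i)^{1/(k+1)}$ and $\lambda_i=\tau/N_i$. Multiply the $i$-th weight matrix by $\lambda_i$ and the $i$-th bias by $\lambda_1\cdots\lambda_i$. This multiplies the output by $a$.

For all but finitely many terms we have $\tau\le1$, and then $\|\theta\|^2\le(k+1)\tau^2$. Each remaining term has a finite bound. Placing the networks side by side adds both their outputs and their squared norms, so the partial sums have uniformly bounded cost. ∎

Let $\kappa(u)=\sum_jj\beta(u-j)$. This is $\gamma(u)$ times the integer nearest to $u$. Therefore $f_q=a_q\Psi_3\circ\Psi_2\circ\Psi_1$, where

$$
\begin{aligned}
\Psi_1(x)&=(x_0,y_1(x),\dots,y_p(x)),\\
\Psi_2(x_0,y)&=\big(\beta(qx_0-3),\ (\gamma(qy_i))_i,\ (\kappa(qy_i)/q)_i\big),\\
\Psi_3(w,u,v)_r&=\sum_{t=1}^Tq(3q)^{-t}\,w\,v_{(r,t)}\prod_{i\ne(r,t)}u_i .
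\end{aligned}
$$

All intermediate coordinates lie in $[-1,1]$. The maps $\Psi_1$ and $\Psi_2$ are built from univariate functions with $C^2$ norms $O(K^2)$ and $O(q^2)$. The map $\Psi_3$ is a polynomial of bounded degree with bounded coefficients. The three shallow costs are thus $O(K^2)$, $O(q^2)$ and $O(1)$. Since $a_qK^2q^2=1/q$ and $q$ runs over powers of two, Lemma 4 gives $R_4(f)<\infty$.

The chain rule gives $\|f_q\|_{C^2}=O(a_qK^2q^2)=O(1/q)$, so $f\in C^2$.

#### A.3.2. Factoring Through the Plane

The digits $j(x)$ are locally constant on the support of $\chi_q$, so the Jacobian of $f_q$ has rank at most one. The supports are disjoint and $f$ is not constant. Hence $\operatorname{rank}_J(f)=1$.

We assign a ray in the plane to each pair $(q,j)$. Let $M_q=(2q+1)^p$ and $\delta_q=1/(q(M_q+1))$. Number the digit vectors by $\iota(j)\in\{1,\dots,M_q\}$, and define the slope

$$
\tau_q(j)=1/q+\delta_q\,\iota(j)\in(1/q,2/q).
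$$

This slope is at distance at least $\delta_q$ from every other slope, at any level. Set

$$
g(x)=\sum_q\frac{a_q}{\delta_q}\,\chi_q(x)\,\big(1,\tau_q(j(x))\big),\qquad h\big(t,\,t\tau_q(j)\big)=t\,\delta_qE_q(j)\quad(t\ge0).
$$

Then $f=h\circ g$. The $q$-th term of $g$ is smooth, with derivative $O(a_q\delta_q^{-1}qK)=O(1/q)$. So $g$ is Lipschitz.

By (3), $h$ is $\sqrt D$-Lipschitz on each ray. Suppose that $v=(t,t\tau_q(j))$ and $v'=(t',t'\tau_{q'}(j'))$ lie on different rays. The distance from each point to the line through the other gives

$$
|v-v'|\ge\max\{t\delta_q,\ t'\delta_{q'}\}/\sqrt2 .
$$

Thus $|h(v)-h(v')|\le2\sqrt{2D}\,|v-v'|$. McShane's extension theorem, applied to each coordinate, extends $h$ to a Lipschitz map on $\mathbb R^2$. Hence $\operatorname{rank}_{BN}(f)\le2$.

#### A.3.3. Bounding the Cost from Below

We need $\varphi$ to oscillate on every line.

**Lemma 5.** There is $t_0=t_0(n)$ such that, for every $u\in\mathbb R^n$ and every unit vector $v$, the interval $\{\varphi(u+tv):|t|\le t_0\}$ has length at least $2^{-n}$.

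*Proof.* Let $k$ be the least index with $v_k\ne0$. Along the whole line, the $k$-th term of $\varphi$ oscillates by $2^{1-k}$. The earlier terms are constant, and the later terms together oscillate by at most $2^{1-k}-2^{1-n}$. So two values of $t$ give values of $\varphi$ that differ by more than $2^{-n}$. The same two values work in a neighborhood of $(u,v)$. Compactness of $(\mathbb R/2\pi\mathbb Z)^n\times\mathbb S^{n-1}$ finishes the proof. ∎

**Parameters.** Choose $\alpha\in(0,1)$ small and $T$ large so that

$$
\mu:=1-\alpha\log(4eD/\alpha)>0,\qquad \frac{D\mu T}{T+4}>D-\varepsilon .
$$

Set $n=\lceil e^{D/\alpha}\rceil$. This fixes $f$.

For large $L$, let $\ell=\lceil\alpha L\rceil$, and let $q$ be the largest power of two with $q^{T+4}\le e^{\mu L/2}$. Then

$$
K=q^{DT}\le e^{DL/2}\le n^{\ell/2}. \tag{6}
$$

Consider a network with error at most $e^{-(D+1)L}$. We may assume $S(\theta)\le DL$. The AM–GM inequality then gives $P=\prod_{i\le\ell}\|W_i\|_F\le(D/\alpha)^{\ell/2}$.

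**Inputs that are close at layer $\ell$.** Apply Lemma 2 to the ball of radius $1/(8q)$ about $(3/q,\frac12,\dots,\frac12)$. The resulting point satisfies $\beta(qx_0^*-3)=1$. Each block $x^i$ has $n$ coordinates, so it supports a unit vector $v_i$ with

$$
|Jv_i|\le s_n(J)\le P/K,
$$

where we used (6). For $t\in[-t_0,t_0]^p$, let $x(t)=x^*+K^{-1}\sum_it_iv_i$. These points lie in the cube when $L$ is large. By Lemma 2,

$$
|z_\ell(x(t))-z_\ell(x^*)|\le\frac{pt_0P+8q\,2^\ell P\,pt_0^2}{K^2}\le\frac{Cq\,(4D/\alpha)^{\ell/2}}{K^2}=:r .
$$

**Their outputs are separated.** The value $y_i(x(t))$ depends only on $t_i$. By Lemma 5, it attains at least $2^{-n-1}q$ multiples of $1/q$ when $L$ is large. We can therefore select

$$
N\ge(2^{-n-1}q)^p
$$

points $x(t)$ with $\chi_q=1$ and distinct digit vectors. By (3) and (6), their images under $f$ are separated by

$$
2\Delta:=3^{-T}K^{-2}q^{-T-3}\ge3^{-T}e^{-(D+1/2)L}.
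$$

For large $L$ the error is at most $\Delta/2$, so their images under $f_\theta$ are separated by $\Delta$.

**Applying the packing inequality.** Since $\mu+\alpha\log(4D/\alpha)=1-\alpha$, we have

$$
r/\Delta\le Cq^{T+4}(4D/\alpha)^{\ell/2}\le Ce^{(L-\ell)/2}.
$$

Apply Lemma 1 to the last $L-\ell$ layers and the $N$ selected points $z_\ell(x(t))$. It gives

$$
S(\theta)\ge2\log N-C\ge2DT\log q-C\ge\frac{D\mu T}{T+4}\,L-C .
$$

This is at least $(D-\varepsilon)L$ for large $L$. The upper bound in the theorem is (2). ∎

### A.4. Proof of Theorem 3

We first check the cost and the rank. We then show that a network of cost close to one contracts areas, and obtain a contradiction from Stokes' theorem.

#### A.4.1. Finite Cost and Rank One

The number $G_M(x,y)$ lies in the same interval $[j,j+1]$ as $u$. Hence

$$
F_M(x,y)=M^{-2}H(u)+\sum_{i=1}^2e_i\operatorname{clip}(y;-t_i,t_i),
$$

where $t_i=M^{-2}\delta(u)$ when $H'(u)=e_i$, and $t_i=0$ otherwise.

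In the $m$-th term of $f^{\rm st}$, the functions $M^{-2}H(u)$, $t_1$ and $t_2$ are bounded and piecewise linear in $x$. They have $O(M)$ breakpoints and slopes $O(m^2/M)$, so their shallow cost is $O(m^2)$. The remaining operation is a fixed shallow network, since $\operatorname{clip}(y;-t,t)=\sigma(y+t)-\sigma(y-t)-t$ for $t\ge0$. As $\sum_m(m^{-4})^{2/3}<\infty$, Lemma 4 gives $R_3(f^{\rm st})<\infty$.

For $x\in[\frac1{m+1},\frac1m]$, the terms with index below $m$ vanish, and the terms with index above $m$ have reached their final values. Both coordinates of $H$ are nondecreasing, so any two values of $f^{\rm st}$ are ordered coordinatewise. Thus $f^{\rm st}$ is a $1$-Lipschitz function of the Lipschitz scalar $f^{\rm st}_1+f^{\rm st}_2$, and its bottleneck rank is one.

#### A.4.2. Cheap Networks Contract Areas

Let $c=2^{-46}$. Suppose that, for some large $L$, networks with $S(\theta)\le(1+c)L$ approximate $f^{\rm st}$ arbitrarily well. Put $Q=2^L$. Since $\log s\le s^2/(2e)$, every partial product of the norms $\|W_i\|_F$ is at most $Q$.

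The function $f^{\rm st}$ is not constant. For accurate networks, $\prod_is_1(W_i)$ is therefore at least a positive constant independent of $L$. The inequality $s^2\ge1+2\log s$ gives $\sum_is_1(W_i)^2\ge L-O(1)$, and so $\sum_is_2(W_i)^2\le cL+O(1)$.

Split the network at $\ell=\lfloor L/2\rfloor$ and write $z=z_\ell$. For either half, the AM–GM inequality gives, for large $L$,

$$
\prod_is_1(W_i)s_2(W_i)\le Q\,(3c)^{(L-1)/4}\le Q^{-10}. \tag{7}
$$

Thus each half multiplies lengths by at most $Q$ and areas by at most $Q^{-10}$.

Take $m=5L$, so that $M=2^m=Q^5$ and $m^6\le Q$. From now on, $x\in[0,1]$ denotes the first argument of $F_M$ in the $m$-th term. The map from this variable to the original one is a contraction, so the bounds above persist.

Subtract the contribution of the other terms, which is constant here, from the output of the network. Multiply the result by $m^6M^2$ and call it $w$. Then $w$ approximates $H\circ G_M$. As a function of $z$, it multiplies lengths by at most $Q^2M^2$ and areas by at most $Q^{-8}M^4$. Define

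$$
\xi=w_1+w_2,\qquad \nu=\operatorname{clip}(w_1-w_2;0,1),\qquad \omega=\sin(\pi\xi)\,d\nu .
$$

We will use one elementary inequality. If $\psi=A-B$ on an interval, with $A,B$ convex and $\operatorname{Lip}A+\operatorname{Lip}B\le\Lambda$, then integration by parts gives

$$
\int(\psi')^2\le4\Lambda\sup|\psi| . \tag{8}
$$

#### A.4.3. Finding a Short Hidden Path

On the strip $[0,1]\times[0,M^{-3}]$, we have $G_M=Mx+M^2y$ outside a set of relative measure $2/M$. Apply Lemma 3 and (8) to $\xi-G_M$ on horizontal and vertical lines. With $L$ fixed, this shows that $\nabla\xi\to\nabla G_M$ in $L^2$ as the error tends to zero.

For a sufficiently accurate network, Fubini's theorem gives $y_0\in[0,M^{-3}]$ with the following property. Outside a set of $x$ of measure at most $3/M$, the activation pattern is constant near $(x,y_0)$, and

$$
\xi_y\ge M^2/2,\qquad|\xi_x|\le2M .
$$

At such a point, $\xi_x=\langle\zeta,z_x\rangle$ and $\xi_y=\langle\zeta,z_y\rangle$ for a vector with $|\zeta|\le\sqrt2\,Q^2M^2$. By (7),

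$$
|\xi_yz_x-\xi_xz_y|\le|\zeta|\,|z_x\wedge z_y|\le\sqrt2\,Q^{-8}M^2 .
$$

Hence $|z_x|\le4Q/M+3Q^{-8}$ there, while $|z_x|\le Q$ almost everywhere. The polygonal path $\Gamma:x\mapsto z(x,y_0)$ therefore has length $\lambda\le10Q/M$.

#### A.4.4. Comparing the Path with Its Chord

Let $\Gamma_0$ be the straight segment with the same endpoints as $\Gamma$. We integrate $\omega$ over both.

**The path.** If $w$ were exactly $H\circ G_M$, the integral over $\Gamma$ would be $\int_0^M|\sin\pi\xi|\,d\xi=2M/\pi$. Integration by parts shows that this integral is continuous under uniform convergence of $(\xi,\nu)$ with bounded Lipschitz constants, uniformly in $y_0$. For a sufficiently accurate network,

$$
\int_\Gamma\omega\ge M/2 .
$$

**The chord.** Parametrize $\Gamma_0$ by $[0,1]$, and regard this parametrization as a first layer whose weight has norm at most $\lambda$. Use Lemma 3 and $\operatorname{clip}(t;0,1)=\sigma(t)-\sigma(t-1)$. Along $\Gamma_0$, the function $\nu$ then satisfies the hypothesis of (8) with

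$$
\Lambda\le6Q^3M^2\lambda\le60Q^4M .
$$

Since $0\le\nu\le1$, Cauchy–Schwarz gives

$$
\Big|\int_{\Gamma_0}\omega\Big|\le\int_0^1|\nu'|\le\sqrt{240Q^4M}\le\frac{16M}{\sqrt Q} .
$$

**The difference.** The cone over $\Gamma$ from its initial point has boundary $\Gamma-\Gamma_0$ and area at most $\lambda^2/2$. On this cone, $|d\omega|\le2\pi|dw_1\wedge dw_2|$. Stokes' theorem, applied on a subdivision where $w$ and $\nu$ are affine, gives

$$
\Big|\int_\Gamma\omega-\int_{\Gamma_0}\omega\Big|\le\pi Q^{-8}M^4\lambda^2\le\frac{100\pi M}{Q} .
$$

These three estimates are incompatible for large $L$. Hence $\liminf_LR_L(f^{\rm st})\ge1+c$. ∎
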